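# When Is Desalination Dispatch a Four-Threshold Policy? Uncertain Renewables, Binding Water Demand, and Ideal Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alahmed, Botterud and Amin showed that the optimal dispatch of a hybrid thermal and reverse-osmosis desalination plant is governed by four thresholds on renewable output. Their theorem assumes known renewables, a water demand that cannot bind, one billing period, and no storage. We remove these four assumptions together. Our plant meets hard water demands over many billing periods and has a finite tank and a finite battery that is lossless and has no power limit. Prices and demands are deterministic, and renewables are revealed through independent forecasts and forecast revisions with known laws. Three of the four thresholds persist in the exactly optimal causal policy for all integrable laws. The fourth, below which reverse osmosis stays at its minimum, persists when the distribution functions are log-concave. This condition is sharp: every integrable law that violates it destroys the fourth threshold for some two-period plant. For one billing period with slack demand, all four thresholds persist without log-concavity and follow from an explicit quantile recursion.

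*Index Terms*: desalination, energy storage, log-concavity, stochastic dynamic programming, threshold policies.

## I. Introduction

A water desalination plant (WDP) can act on both sides of the electricity meter. Its thermal desalination plant (TDP) burns fuel to make water and electricity, and its reverse-osmosis desalination plant (RODP) turns electricity into water. With renewables on site, the operator must decide whether an extra unit of energy should replace imports, replace fuel, make water, or be sold.

Alahmed, Botterud and Amin [1, Theorem 1] answered this question with four thresholds on the renewable output of a billing period. They assume that this output is known and that the minimum production of the plant already covers the water demand. Water is then always worth its selling price, and a single shadow price, that of electricity, determines the dispatch. They handle uncertainty with a certainty-equivalent receding-horizon approximation and leave storage to future work.

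When demand can bind, water acquires a shadow price of its own, and the RODP responds to the ratio of the two prices. Under uncertainty this is a ratio of expectations, which need not be monotone even if the ratio is monotone in every scenario. This paper determines for which laws of uncertainty the four thresholds nevertheless survive.

### A. Related Work

The closest work is [1], whose plant model we use. Zhao and Alahmed [2] add an electrolyzer and obtain six thresholds, with linear conversion, known renewables, nonbinding demand and no storage. Storage and uncertainty in desalination have also been studied by numerical optimization [3], [4].

Threshold rules under net metering appear in [5]. The storage policy of [6] is derived by relaxing the state-of-charge limits. Jeon, Tong and Zhao [7] obtain optimal thresholds for a deadline-constrained load under independent renewables. Their load has linear conversion, the renewable output is seen before each decision, and their battery policy is proved optimal when the charge limits do not bind.

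Our methods draw on monotone comparative statics. Two of the three properties that we propagate are forms of supermodularity after a linear change of variables, and Chen, Hu and He [8] study the preservation of such properties in two dimensions. The third is the condition that water be a normal good, as studied by Quah [9]. The preservation of single crossing under integration was developed by Karlin [10], Athey [11], and Quah and Strulovici [12]. Our Lemma 4 belongs to that line, and the idea of restricting the distribution function instead of the density appears in [11]. Additive forecast revisions follow Heath and Jackson [13].

### B. Main Contributions

The results hold for the model of §II, which has independent disturbances, deterministic prices and demands, and ideal storage.

First, Theorem 1 characterizes the exactly optimal causal dispatch when demands and storage capacities may bind. The import, export and RODP-saturation thresholds exist for every integrable law. If the distribution functions are log-concave, the RODP setpoint is monotone and the fourth threshold exists too. No ordering between water and electricity prices is required.

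Second, Theorem 2 shows that this condition cannot be weakened if it is to cover all plants. Under a law with $m$ support points, the RODP can leave its minimum $m$ separate times as the forecast grows.

Third, Proposition 1 gives explicit thresholds for the single-billing-period stochastic problem posed in [1, Appendix A], when revisions are independent. Zero revisions give back the thresholds of [1, Theorem 1].

### C. Major Mathematical Symbols and Paper Organization

| Symbol | Description |
|---|---|
| $t,\ n,\ \mathcal T_n$ | Decision period, billing period, decision periods within billing period $n$ |
| $q,\ f(q)$ | RODP electricity input and water output |
| $h,\ \eta_t,\ c_t(h)$ | TDP water output, water-to-electricity ratio, and cost |
| $b,\ k$ | Battery and tank levels, with capacities $B$ and $K$ |
| $\zeta_n,\ \xi_t$ | Opening renewable forecast and forecast revision |
| $e,\ v$ | Energy position and water on hand |
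| $\pi_n^+,\ \pi_n^-,\ \pi_n^w$ | Import, export and water prices |
| $\mu,\ \omega$ | Shadow prices of electricity and water |
| $[x]^+,\ [x]^-$ | $\max\{x,0\}$ and $\max\{-x,0\}$ |

The model is in §II and the main results are in §III. Special cases follow in §IV, examples in §V, and conclusions in §VI. All proofs are in the Appendix.

## II. WDP Framework and Dispatch Problem

The decision periods $1,\dots,T$ are split into consecutive billing periods $\mathcal T_1,\dots,\mathcal T_N$. The plant takes all prices as given.

### A. WDP Resources

*1) TDP:* In period $t$ the TDP makes water $h\in[\underline h,\overline h]$ and electricity $h/\eta_t$, where $\eta_t>0$. Its cost $c_t(h)$ is continuous and strictly convex. This covers the TDP of [1], where $c_t=C_t^h\circ(f_t^h)^{-1}$ for a fuel cost $C_t^h$ and a fuel-to-water curve $f_t^h$.

*2) RODP:* The RODP uses electricity $q\in[\underline q,\overline q]$, with $\underline q<\overline q$, and makes water $f(q)$. The function $f$ is strictly concave and continuously differentiable, with $f'>0$. We write $r_{\max}:=f'(\underline q)$ and $r_{\min}:=f'(\overline q)$.

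*3) Renewables:* The renewable output of billing period $n$ is
$$s_n=\zeta_n+\sum_{t\in\mathcal T_n}\xi_t .\tag{1}$$
The opening forecast $\zeta_n$ is seen before the first decision of the billing period. The revision $\xi_t$ is seen just after decision $t$. We call all these variables *disturbances*.

**Assumption 1.** The disturbances are independent and integrable, and their laws are known.

Outputs within a billing period may be correlated. Suppose their vector is $\mathbf m+A\mathbf u$, where $A$ is invertible and lower triangular and $\mathbf u$ has independent entries. Then (1) holds with $\zeta_n=\mathbf 1^\top\mathbf m$ and $\xi_t=(\mathbf 1^\top A)_tu_t$. Every nondegenerate Gaussian vector has this form.

*4) Storage:* At the settlement of billing period $n$, after seeing $s_n$, the plant chooses the battery and tank levels $(b_n,k_n)\in\mathcal S_n$ to carry forward. Here $\mathcal S_n=[0,B]\times[0,K]$ for $n<N$, and $\mathcal S_N=\{(0,0)\}$. Either capacity may be zero. The storage is *ideal*: it has no losses or rate limits, and capacities are enforced at settlements.

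The state is $(e,v)$. Billing period $n$ starts at $(b_{n-1}+\zeta_n,\ k_{n-1})$, with $(b_0,k_0)$ given, and period $t$ moves the state to
$$\big(e-q+h/\eta_t+\xi_t,\ \ v+f(q)+h\big).\tag{2}$$
Thus $e$ is the stored energy plus the current renewable forecast, less the net consumption so far.

### B. WDP Water and Electricity Payments

If the state at settlement is $(e,v)$, the net import is $z_n=b_n-e$ and the water delivered is $d_n=v-k_n$. The payment and revenue are
$$P_n(z)=\pi_n^+[z]^+-\pi_n^-[z]^-,\qquad R_n(d)=\begin{cases}\pi_n^wd,& d\ge\mathcal W_n,\\-\infty,&d<\mathcal W_n,\end{cases}\tag{3}$$
where $\pi_n^+\ge\pi_n^-\ge0$ and $\pi_n^w>0$. The prices and the demands $\mathcal W_n$ are deterministic. Of the demands we assume only that some schedule meets them all.

### C. Profit-Maximizing WDP Dispatch

Over all causal policies, the plant maximizes
$$\mathbb E\Big[\sum_{n=1}^N\big(R_n(d_n)-P_n(z_n)\big)-\sum_{t=1}^Tc_t(h_t)\Big].\tag{4}$$
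The Bellman equations are
$$U_n(e,v)=\max_{(b,k)\in\mathcal S_n}\ J_n(b,k)-P_n(b-e)+R_n(v-k),\tag{5}$$
$$\overline V_t(e,v)=\mathbb E\,V_t^{\rm next}(e+\xi_t,v),\tag{6}$$
$$V_t(e,v)=\max_{q,h}\ \overline V_t\big(e-q+h/\eta_t,\ v+f(q)+h\big)-c_t(h).\tag{7}$$
Here $V_t^{\rm next}=U_n$ if $t$ is the last period of $\mathcal T_n$, and $V_t^{\rm next}=V_{t+1}$ otherwise. Also $J_N=0$, and for $n<N$,
$$J_n(b,k)=\mathbb E\,V_{\min\mathcal T_{n+1}}(b+\zeta_{n+1},k).\tag{8}$$

**Lemma 1 (Value functions).** *Let Assumption 1 hold and $t\in\mathcal T_n$. Each $V\in\{U_n,\overline V_t,V_t\}$ is concave and is finite exactly on a half-plane $\mathbb R\times[\underline v,\infty)$. On that half-plane, for $\delta\ge0$,*
$$\pi_n^-\delta\le V(e+\delta,v)-V(e,v)\le\pi_n^+\delta,\qquad V(e,v+\delta)-V(e,v)\ge\pi_n^w\delta.\tag{9}$$
*The maxima in (5) and (7) are attained and define an optimal policy. Where $V_t$ is finite, the maximizer $(q_t^*,h_t^*)$ in (7) is unique and continuous in $e$.*

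*Proof.* See the Appendix.

Let $\underline v_t$ be the value of $\underline v$ for $V_t$. At $v=\underline v_t$ both units must run at capacity, so we consider $v>\underline v_t$.

## III. Optimal WDP Dispatch

### A. Optimal WDP Dispatch Policy

Define the *price responses*
$$\widehat q(\rho):=\arg\max_{q\in[\underline q,\overline q]}\{f(q)-\rho q\},\qquad \widehat h_t(y):=\arg\max_{h\in[\underline h,\overline h]}\{yh-c_t(h)\}.\tag{10}$$
Both are continuous, $\widehat q$ is nonincreasing, and $\widehat h_t$ is nondecreasing. Moreover, $\widehat q(\rho)=\underline q$ exactly when $\rho\ge r_{\max}$, and $\widehat q(\rho)=\overline q$ exactly when $\rho\le r_{\min}$.

Fix $t\in\mathcal T_n$ and $v>\underline v_t$, and drop the index $n$ from the prices. With $\partial_e^\pm$ denoting one-sided derivatives, define
$$\begin{aligned}\Gamma_{\sf IM}&:=\sup\{e:\partial_e^-V_t(e,v)=\pi^+\},&\Gamma_{{\sf NZ}_1}&:=\sup\{e:q_t^*(e,v)=\underline q\},\\ \Gamma_{\sf EX}&:=\inf\{e:\partial_e^+V_t(e,v)=\pi^-\},&\Gamma_{{\sf NZ}_2}&:=\inf\{e:q_t^*(e,v)=\overline q\}.\end{aligned}\tag{11}$$
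These depend on $(t,v)$ and may be infinite, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

A distribution function $F$ is *log-concave* if $F(\lambda x+(1-\lambda)y)\ge F(x)^\lambda F(y)^{1-\lambda}$ for all $x,y$ and $\lambda\in(0,1)$.

**Theorem 1 (Optimal causal dispatch).** *Let Assumption 1 hold, and fix $t\in\mathcal T_n$ and $v>\underline v_t$.*

*(i) Every supergradient $(\mu,\omega)$ of $V_t$ at $(e,v)$ satisfies $\mu\in[\pi^-,\pi^+]$, $\omega\ge\pi^w$, and*
$$q_t^*=\widehat q(\mu/\omega),\qquad h_t^*=\widehat h_t(\omega+\mu/\eta_t).\tag{12}$$

*(ii) If $\pi^+=\pi^-$, the dispatch does not depend on $e$. Otherwise $\Gamma_{\sf IM}\le\Gamma_{\sf EX}$. The dispatch is then constant for $e<\Gamma_{\sf IM}$, where $\mu=\pi^+$, and constant for $e>\Gamma_{\sf EX}$, where $\mu=\pi^-$. Strictly between these thresholds, $\pi^-<\mu<\pi^+$.*

*(iii) $q_t^*=\overline q$ if and only if $e\ge\Gamma_{{\sf NZ}_2}$.*

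*(iv) If $\eta_t\le\eta_\tau$ for all $\tau>t$, in particular if the ratio is constant, then $h_t^*$ is nonincreasing in $e$.*

*(v) If every disturbance not yet observed has a log-concave distribution function, then $q_t^*$ is nondecreasing in $e$, and $q_t^*=\underline q$ if and only if $e\le\Gamma_{{\sf NZ}_1}$.*

*Under the hypothesis of (v), if both inner thresholds are finite, then $\Gamma_{\sf IM}\le\Gamma_{{\sf NZ}_1}<\Gamma_{{\sf NZ}_2}\le\Gamma_{\sf EX}$ and the dispatch is as follows.*

| Mode | Range of $e$ | TDP $h_t^*$ | RODP $q_t^*$ |
|---|---|---|---|
| IM | $e<\Gamma_{\sf IM}$ | $\widehat h_t(\omega+\pi^+/\eta_t)$, constant | $\underline q$ |
| NZ | $\Gamma_{\sf IM}\le e\le\Gamma_{{\sf NZ}_1}$ | $\widehat h_t(\omega+\mu/\eta_t)$ | $\underline q$ |
| NZ | $\Gamma_{{\sf NZ}_1}<e<\Gamma_{{\sf NZ}_2}$ | $\widehat h_t(\omega+\mu/\eta_t)$ | $(f')^{-1}(\mu/\omega)$ |
| NZ | $\Gamma_{{\sf NZ}_2}\le e\le\Gamma_{\sf EX}$ | $\widehat h_t(\omega+\mu/\eta_t)$ | $\overline q$ |
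| EX | $e>\Gamma_{\sf EX}$ | $\widehat h_t(\omega+\pi^-/\eta_t)$, constant | $\overline q$ |

*Proof.* See the Appendix.

An infinite inner threshold means that the RODP never reaches, or never leaves, the corresponding limit. We keep the mode names of [1]: import (IM), net-zero (NZ) and export (EX). Under uncertainty they have the following meaning.

**Corollary 1 (Grid exchange).** *In the setting of Theorem 1, let $\pi^+>\pi^-$, and let $z_n$ be the net import under an optimal policy started at $(e,v)$. Then*
$$\Pr(z_n>0)\ \le\ \frac{\mu-\pi^-}{\pi^+-\pi^-}\ \le\ \Pr(z_n\ge0).\tag{13}$$
*Hence $z_n\ge0$ almost surely in mode IM, and $z_n\le0$ almost surely in mode EX. If $z_n$ is deterministic, it is zero for $\Gamma_{\sf IM}<e<\Gamma_{\sf EX}$.*

*Proof.* See the Appendix.

### B. Sharpness of the Distributional Condition

**Theorem 2 (Log-concavity is necessary).** *Let $F$ be the distribution function of an integrable law, and suppose $F$ is not log-concave. There is a plant with $N=1$, $T=2$, no storage, constant $\eta_t$, $\xi_1\sim F$ and $\xi_2=0$, and there are states $e<e'$, such that*
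$$q_1^*(e,0)>\underline q=q_1^*(e',0).$$
*The plant meets the technology assumptions of [1] and its tariff condition $\pi^+\ge\pi^wr_{\max}\ge\pi^wr_{\min}\ge\pi^-$.*

*If $F$ has exactly $m\ge2$ support points, one can choose the plant and states $e_1<\dots<e_{2m}$ so that $q_1^*(e_j,0)=\underline q$ for odd $j$ and $q_1^*(e_j,0)>\underline q$ for even $j$.*

*Proof.* See the Appendix.

Consider all plants in which each disturbance is constant or has law $F$. By Theorems 1 and 2, the fourth threshold is valid for all of them if and only if $F$ is log-concave.

### C. Optimal Dispatch Properties and Economic Insights

- **Offline thresholds.** The thresholds depend on the laws of the disturbances and not on their realizations. They come from the two-dimensional recursion (5)–(8). We do not claim a closed form in general.
- **Laws that are covered.** The condition in (v) is weaker than log-concavity of the density. It holds for constants and for Gaussian, uniform, lognormal, gamma and Weibull laws of every shape [14]. It is preserved by shifts, positive scaling and censoring from below.
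- **Laws that are not covered.** The condition fails whenever there is an atom above the bottom of the support. Clipping at rated power, or replacing a continuous law by finitely many scenarios, can therefore remove the fourth threshold.
- **Two prices.** By (12), the plant behaves as in [1] with $\pi^w$ replaced by the endogenous value $\omega$. Storage, future demands and uncertainty affect the setpoints only through $(\mu,\omega)$.

## IV. Special Cases and Additional Units

### A. One Billing Period with Slack Demand

Let $N=1$ and $\pi^+>\pi^-$, and impose the sizing condition $T(\underline h+f(\underline q))\ge\mathcal W$ of [1]. The net consumption in response to the prices $(\mu,\pi^w)$ is
$$\mathcal Q_t(\mu):=\widehat q(\mu/\pi^w)-\widehat h_t(\pi^w+\mu/\eta_t)/\eta_t .$$
Let $\Lambda$ be uniform on $(\pi^-,\pi^+)$ and independent of the revisions. Set $\gamma_{T+1}:=0$ and, for $\mu\in(\pi^-,\pi^+)$,
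$$\gamma_t(\mu):=\mathcal Q_t(\mu)+\operatorname{quant}_{\alpha(\mu)}\big(\gamma_{t+1}(\Lambda)-\xi_t\big),\qquad\alpha(\mu):=\frac{\pi^+-\mu}{\pi^+-\pi^-}.\tag{14}$$
Here $\operatorname{quant}_\alpha(Z)$ is any $x$ with $\Pr(Z<x)\le\alpha\le\Pr(Z\le x)$.

**Proposition 1 (Explicit thresholds).** *In this setting, under Assumption 1 and at every reachable $v$, $q_t^*$ is nondecreasing and $h_t^*$ is nonincreasing in $e$. At $e=\gamma_t(\mu)$ the optimal dispatch is (12) with $\omega=\pi^w$, and*
$$\Gamma_{\sf IM}=\lim_{\mu\uparrow\pi^+}\gamma_t(\mu),\qquad\Gamma_{\sf EX}=\lim_{\mu\downarrow\pi^-}\gamma_t(\mu).$$
*If $\pi^wr_{\max}$ and $\pi^wr_{\min}$ lie in $(\pi^-,\pi^+)$, then*
$$\Gamma_{{\sf NZ}_1}=\gamma_t(\pi^wr_{\max}),\qquad\Gamma_{{\sf NZ}_2}=\gamma_t(\pi^wr_{\min}),$$
*where the largest and the smallest quantile, respectively, are used in (14).*

*Proof.* See the Appendix.

If all revisions vanish, induction shows that $\gamma_{t+1}$ is continuous and nonincreasing, so the quantile in (14) equals $\gamma_{t+1}(\mu)$. Then $\gamma_1=\sum_t\mathcal Q_t$. The values of this sum at $\pi^+$, $\pi^wr_{\max}$, $\pi^wr_{\min}$ and $\pi^-$ are the four thresholds of [1, Theorem 1].

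### B. Additional Units

**Corollary 2.** *Add finitely many units, each making water $h$ and electricity $h/\eta$ for its own ratio $\eta>0$, with $h$ in a compact interval and a continuous strictly convex cost. Theorem 1 remains valid, with (iv) applying to any unit whose ratio is smallest among those of all units in periods $\tau\ge t$.*

*Proof.* See the Appendix.

Negative values of $h$ are allowed. They describe an electrolyzer as in [2], but with strictly concave hydrogen revenue.

## V. Numerical Examples

Both examples evaluate formulas of this paper directly. No simulation is involved.

### A. Effect of Uncertainty on the Thresholds

Take the base plant of [1, §V] with zero lower limits and slack demand. The peak prices are $\pi^+=400$ and $\pi^-=100$ USD/MWh, and $\pi^w=1$ USD/m³. Let there be one decision per hour, with $\xi_1$ uniform on $[-5,5]$ MWh. Then (14) reads $\gamma_1(\mu)=\mathcal Q_1(\mu)+5(2\alpha(\mu)-1)$.

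| Threshold (MWh) | $\Gamma_{\sf IM}$ | $\Gamma_{{\sf NZ}_1}$ | $\Gamma_{{\sf NZ}_2}$ | $\Gamma_{\sf EX}$ |
|---|---|---|---|---|
| Forecast treated as exact | −33.3 | −33.1 | 12.4 | 19.1 |
| Optimal | −38.3 | −34.8 | 15.2 | 24.1 |

At a forecast of 19.1 MWh, the certainty-equivalent rule runs the TDP at about 1,490 m³. The optimal setpoint is about 1,830 m³.

### B. Loss of the Fourth Threshold

Take the plant in the proof of Theorem 2 with $a=2$, $r=2$, and $\xi_1=\pm5$ with equal probability. Formula (19) gives the following as $\varepsilon\downarrow0$.

| Range of $e$ | $(-\infty,-6)$ | $(-6,-4)$ | $(-4,4)$ | $(4,6)$ |
|---|---|---|---|---|
| $\mu/\omega$ | 3 | 5/3 | 3 | 1 |
| RODP | minimum | above minimum | minimum | above minimum |

In the third range, the high-renewable scenario has a surplus of both commodities and gives neither any marginal value. The low-renewable scenario alone sets the price ratio, and the RODP returns to its minimum.

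## VI. Conclusion

Under independent disturbances with log-concave distribution functions, the four-threshold dispatch of [1] extends to the exactly optimal causal policy with binding water demands and ideal storage. Three of the thresholds do not need log-concavity. For the fourth it is the weakest condition on a law that works for all plants.

Our results do not cover battery losses or power limits, random prices or demands, or dependence between billing periods. The proof uses a two-dimensional state that is disturbed only in its energy coordinate, so these extensions would need further ideas.

## Appendix: Mathematical Proofs

We smooth the tariffs, propagate three monotonicity properties through the Bellman equations, and then remove the smoothing.

### A. Smoothed Tariffs and Proof of Lemma 1

For $\varepsilon\in(0,1]$, let
$$P_n^\varepsilon(z):=\max_{\pi_n^-\le\mu\le\pi_n^+}\Big\{\mu z-\frac{\varepsilon\mu^2}2\Big\},\qquad R_n^\varepsilon(d):=\pi_n^wd+\min_{0\le\lambda\le1/\varepsilon}\Big\{\lambda(d-\mathcal W_n)+\frac{\varepsilon\lambda^2}2\Big\}.$$
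The first is convex and $C^1$, with derivative in $[\pi_n^-,\pi_n^+]$. The second is concave and $C^1$, with derivative in $[\pi_n^w,\pi_n^w+1/\varepsilon]$. As $\varepsilon\downarrow0$, $P_n^\varepsilon\uparrow P_n$ and $R_n^\varepsilon\downarrow R_n$. In Parts A–C, a superscript $\varepsilon$ refers to (5)–(8) with these tariffs.

Let $\mathcal V$ be the class of concave $C^1$ functions on $\mathbb R^2$ whose gradients lie in a compact subset of $[0,\infty)\times(0,\infty)$. We show by backward induction that all smoothed value functions, other than $J_N=0$, lie in $\mathcal V$.

Expectations preserve $\mathcal V$ and commute with gradients, by dominated convergence. The objectives in (5) and (7) are jointly concave in state and decision; for (7) this uses that $f$ is concave and $\overline V{}_t^\varepsilon$ increases in $v$. Their maxima are therefore concave. Freezing a maximizer gives a differentiable minorant that touches the value function at the given state. The value function is then differentiable there with the same gradient, as in [15]. Thus, at maximizers,
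$$\begin{aligned}\nabla U_n^\varepsilon(e,v)&=\big((P_n^\varepsilon)'(b-e),\ (R_n^\varepsilon)'(v-k)\big),\\ \nabla V_t^\varepsilon(e,v)&=\nabla\overline V{}_t^\varepsilon\big(e-q+h/\eta_t,\ v+f(q)+h\big).\end{aligned}\tag{15}$$
Differentiable concave functions are $C^1$, so the induction is complete.

Next, suppose continuous functions $\varphi_j$ decrease to $\varphi$ on a compact set, and maximizers $a_j$ of $\varphi_j$ converge to $a$. For every $i$,
$$\varphi_i(a)=\lim_j\varphi_i(a_j)\ge\lim_j\max\varphi_j\ge\sup\varphi .$$
Letting $i\to\infty$ shows that $a$ maximizes $\varphi$ and that $\max\varphi_j\downarrow\max\varphi$.

Apply this fact to the maxima and monotone convergence to the expectations. By backward induction, the smoothed value functions decrease to the original ones. These are therefore concave and upper semicontinuous, and their maxima are attained. Since the disturbances are independent, the usual backward induction shows that the maximizers give an optimal policy, with ties in (5) broken lexicographically.

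Holding decisions fixed proves (9) for $U_n$, and (6) and (7) preserve (9). Feasibility involves only the water coordinate, which has no disturbance. It holds when $v$ is at least a finite constant, which gives the half-plane.

Suppose (7) had two maximizers. If their $q$ components differ, their midpoint makes strictly more water than their average, which is strictly valuable by (9). If their $h$ components differ, the midpoint costs strictly less than their average. Either case contradicts optimality.

Finally, changing $e$ by $\delta$ changes the objective of (7) by at most $\pi_n^+|\delta|$ on a fixed feasible set. Upper semicontinuity and uniqueness then give continuity of the maximizer in $e$. ∎

Uniqueness and the fact about decreasing limits also give, for $v\ge\underline v_t$,
$$(q_t^\varepsilon,h_t^\varepsilon)(e,v)\to(q_t^*,h_t^*)(e,v)\quad\text{as }\varepsilon\downarrow0.\tag{16}$$

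### B. Three Preservation Lemmas

For $p=(\mu,\omega)\in[0,\infty)\times(0,\infty)$ and a constant $\eta>0$, consider three functions, each with a sign $\sigma$:
$$\Phi^{\sf R}(p)=\mu/\omega\ \ (\sigma=-1),\qquad\Phi^{\sf S}(p)=\mu-r_{\min}\omega\ \ (\sigma=-1),\qquad\Phi^{\sf H}(p)=\mu+\eta\omega\ \ (\sigma=+1).$$
Each is nondecreasing in $\mu$ and in $\sigma\omega$. Hence, for each such $\Phi$,
$$\mu_2\le\mu_1\ \text{ and }\ \Phi(p_2)>\Phi(p_1)\quad\Longrightarrow\quad\sigma\omega_2>\sigma\omega_1.\tag{17}$$
Call $V\in\mathcal V$ *$\Phi$-monotone* if $\Phi(\nabla V(e,v))$ is nonincreasing in $e$ for every $v$. Denote the water made in response to prices $p$ by
$$Y_\tau(p):=f\big(\widehat q(\mu/\omega)\big)+\widehat h_\tau(\omega+\mu/\eta_\tau).$$

**Lemma 2.** *Let $\mu_2\le\mu_1$ and $\Phi(p_2)>\Phi(p_1)$. If $\Phi=\Phi^{\sf H}$, assume also that $\eta\le\eta_\tau$. Then $\sigma Y_\tau(p_2)\ge\sigma Y_\tau(p_1)$.*

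*Proof.* Suppose $\sigma=-1$. By (17), $\omega_2<\omega_1$, so the TDP makes no more water at $p_2$ than at $p_1$. We check the same for the RODP. For $\Phi^{\sf R}$ it is immediate. For $\Phi^{\sf S}$ with $\Phi(p_1)\le0$, the RODP is already at $\overline q$ under $p_1$. For $\Phi^{\sf S}$ with $\Phi(p_1)>0$,
$$\mu_2/\omega_2-r_{\min}=\Phi(p_2)/\omega_2>\Phi(p_1)/\omega_1=\mu_1/\omega_1-r_{\min}.$$

Suppose $\Phi=\Phi^{\sf H}$. Then $\omega_2>\omega_1$, so $\mu_2/\omega_2\le\mu_1/\omega_1$. Also
$$(\mu_2+\eta_\tau\omega_2)-(\mu_1+\eta_\tau\omega_1)=\Phi(p_2)-\Phi(p_1)+(\eta_\tau-\eta)(\omega_2-\omega_1)>0.$$
So both units make at least as much water at $p_2$. ∎

The next lemma extends $\Phi$-monotonicity to points with different water levels. It also allows storage limits to bind.

**Lemma 3.** *Let $J\in\mathcal V$ be $\Phi$-monotone and let $I$ be a compact interval. For $i=1,2$, let the points $x_i=(e_i,v_i)$ and prices $p_i=(\mu_i,\omega_i)$ satisfy:*

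*(a) $e_i$ maximizes $J(e,v_i)-\mu_ie$ over $e\in I$;*

*(b) $\mu_2\le\mu_1$ and $\sigma v_2\ge\sigma v_1$;*

*(c) $\sigma J_v(x_1)\le\sigma\omega_1$ and $\sigma J_v(x_2)\ge\sigma\omega_2$.*

*Here $J_e$ and $J_v$ denote partial derivatives. Then $\Phi(p_2)\le\Phi(p_1)$.*

*Proof.* Suppose $\Phi(p_2)>\Phi(p_1)$. Let $e_3$ maximize $J(e,v_2)-\mu_1e$ over $I$, choosing $e_3=e_1$ if $v_1=v_2$. Put $x_3=(e_3,v_2)$. The first-order conditions give
$$(J_e(x_3)-\mu_1)(e_3-e_1)\ge0\ge(J_e(x_1)-\mu_1)(e_3-e_1).$$
Concavity gives $(\nabla J(x_3)-\nabla J(x_1))\cdot(x_3-x_1)\le0$. Together these imply
$$(J_v(x_3)-J_v(x_1))(v_2-v_1)\le0.$$
By (b), $\sigma J_v(x_3)\le\sigma J_v(x_1)$; if $v_1=v_2$ this holds because $x_3=x_1$. With (c) and (17),
$$\sigma J_v(x_3)\le\sigma\omega_1<\sigma\omega_2\le\sigma J_v(x_2).\tag{18}$$
In particular $e_3\ne e_2$.

If $e_3>e_2$, the first-order conditions give $J_e(x_3)\ge\mu_1\ge\mu_2\ge J_e(x_2)$. By concavity, $J$ is then affine between $x_2$ and $x_3$. The tangent plane at $x_2$ also touches $J$ at $x_3$, so the two gradients agree. This contradicts (18).

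Hence $e_3<e_2$, and the first-order conditions give $J_e(x_3)\le\mu_1$ and $J_e(x_2)\ge\mu_2$. With (18),
$$\Phi(\nabla J(x_3))\le\Phi(p_1)<\Phi(p_2)\le\Phi(\nabla J(x_2)).$$
This contradicts $\Phi$-monotonicity at the water level $v_2$. ∎

**Lemma 4.** *Let $V\in\mathcal V$ be $\Phi^{\sf R}$-monotone, and let $\xi$ be integrable with log-concave distribution function $F$. Then $\overline V(e,v):=\mathbb EV(e+\xi,v)$ is $\Phi^{\sf R}$-monotone.*

*Proof.* Fix $v$ and $e<e'$, and let $r=\Phi^{\sf R}(\nabla\overline V(e,v))$. Define
$$G(u):=V_e(u,v)-rV_v(u,v),\qquad\overline G(x):=\mathbb EG(x+\xi).$$
Then $\overline G(e)=0$, and we must show that $\overline G(e')\le0$.

The function $G$ is bounded and continuous. Since $\rho:=V_e/V_v$ is nonincreasing, $\{G>0\}=\{\rho>r\}$ is an interval $(-\infty,u_0)$. If it is empty we are done, and it cannot be $\mathbb R$ because $\overline G(e)=0$. Translate the $e$ axis so that $u_0=0$.

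On $(-\infty,0)$, $G=V_e\,(1-r/\rho)$ is a product of positive nonincreasing functions, so it is nonincreasing. Hence there is a finite measure $\nu$ on $(-\infty,0]$ with $G(x)=\nu([x,0])$ for $x\le0$.

Let $\ell=\inf\{y:F(y)>0\}\ge-\infty$. If $-e'\le\ell$, then $e'+\xi\ge0$ almost surely, so $\overline G(e')\le0$.

Otherwise $\ell<-e'<-e$. On $(\ell,\infty)$, $\log F$ is finite and concave. So $F$ is locally absolutely continuous there with density $\lambda F$, where the right derivative $\lambda$ of $\log F$ is nonnegative and nonincreasing. For $y>\ell$, Fubini's theorem gives
$$\frac{\overline G(-y)}{F(y)}=\int_{(-\infty,0]}\frac{F(y+u)}{F(y)}\,\nu(du)-\int_0^\infty[G(u)]^-\,\lambda(y+u)\,\frac{F(y+u)}{F(y)}\,du .$$
By log-concavity, $F(y+u)/F(y)$ is nondecreasing in $y$ for $u\le0$ and nonincreasing in $y$ for $u\ge0$. The right side is therefore nondecreasing in $y$. It vanishes at $y=-e$, so it is nonpositive at $y=-e'$. ∎

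### C. Proof of Theorem 1

*Part (i).* Supergradients exist because $x=(e,v)$ is interior to the domain, and (9) gives their bounds. For a decision $a=(q,h)$, write $y(a)=(h/\eta_t-q,\ f(q)+h)$. Let $a^*$ be optimal at $x$, and let $p$ be a supergradient there.

From the state $x+y(a^*)-y(a)$, the decision $a$ reaches the same point that $a^*$ reaches from $x$. Hence
$$V_t(x)+c_t(h^*)-c_t(h)\le V_t\big(x+y(a^*)-y(a)\big)\le V_t(x)+p\cdot\big(y(a^*)-y(a)\big).$$
So $a^*$ maximizes $p\cdot y(a)-c_t(h)$, which is (12). The same argument applies to $V_t^\varepsilon$.

*Part (ii).* The function $V_t(\cdot,v)$ is concave with slopes in $[\pi^-,\pi^+]$. For $\pi^+>\pi^-$, the order of the outer thresholds and the claims about $\mu$ follow from (11). If $V_t(\cdot,v)$ is affine on an open interval, a supergradient of $V_t$ at one point of that interval is a supergradient at all its points. By (12), the dispatch is constant there. This applies to both outer intervals, and to all of $\mathbb R$ if $\pi^+=\pi^-$.

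*Backward induction.* Take $\Phi=\Phi^{\sf S}$ for (iii), $\Phi=\Phi^{\sf H}$ with $\eta=\eta_t$ for (iv), and $\Phi=\Phi^{\sf R}$ for (v). We show that $V_t^\varepsilon$ is $\Phi$-monotone.

The terminal function $U_N^\varepsilon(e,v)=-P_N^\varepsilon(-e)+R_N^\varepsilon(v)$ is $\Phi$-monotone, since its first partial derivative is nonincreasing in $e$ and its second does not depend on $e$. It remains to check three operations.

*1) Expectation.* The steps (6) and (8) preserve $\Phi^{\sf S}$- and $\Phi^{\sf H}$-monotonicity by linearity. They preserve $\Phi^{\sf R}$-monotonicity by Lemma 4.

*2) Production.* Let $\tau\ge t$, and let $\overline V{}_\tau^\varepsilon$ be $\Phi$-monotone. Take $e_1<e_2$ and any water level $w$, and put $p_i=\nabla V_\tau^\varepsilon(e_i,w)$. By concavity, $\mu_2\le\mu_1$. Suppose $\Phi(p_2)>\Phi(p_1)$.

By (12) and (15), the optimal post-decision point $x_i$ has water coordinate $w+Y_\tau(p_i)$ and satisfies $\nabla\overline V{}_\tau^\varepsilon(x_i)=p_i$. Apply Lemma 3 to $J=\overline V{}_\tau^\varepsilon$, with $I$ containing the energy coordinates of both points. Conditions (a) and (c) follow from the gradient identity, and (b) follows from Lemma 2. We obtain $\Phi(p_2)\le\Phi(p_1)$, a contradiction.

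*3) Settlement.* Let $j<N$, and let $J=J_j^\varepsilon$ be $\Phi$-monotone. Take $e_1<e_2$, put $p_i=\nabla U_j^\varepsilon(e_i,w)$, and let $x_i=(b_i,k_i)$ be maximizers in (5). Again $\mu_2\le\mu_1$. Suppose $\Phi(p_2)>\Phi(p_1)$.

By (17), $\sigma\omega_2>\sigma\omega_1$. Since $\omega_i=(R_j^\varepsilon)'(w-k_i)$ is a nondecreasing function of $k_i$, we get $\sigma k_2>\sigma k_1$. This is (b). By (15), the first-order condition in $b$ is (a) with $I=[0,B]$. The first-order conditions in $k$ give
$$(J_v(x_1)-\omega_1)(k_2-k_1)\le0\le(J_v(x_2)-\omega_2)(k_2-k_1),$$
which is (c). Lemma 3 again gives a contradiction. This completes the induction.

*Parts (iv) and (v).* By (12), $\Phi^{\sf H}$-monotonicity makes $h_t^\varepsilon$ nonincreasing in $e$, and $\Phi^{\sf R}$-monotonicity makes $q_t^\varepsilon$ nondecreasing in $e$. Both properties pass to the limit by (16). Continuity of $q_t^*$ gives the statement about $\Gamma_{{\sf NZ}_1}$.

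*Part (iii).* Let $e_1<e_2$ and $q_t^*(e_1,v)=\overline q$. Put $(\mu_i,\omega_i)=\nabla V_t^\varepsilon(e_i,v)$ and $\rho_i=\mu_i/\omega_i$. By $\Phi^{\sf S}$-monotonicity,
$$\pi^w[\rho_2-r_{\min}]^+\le\omega_2[\rho_2-r_{\min}]^+\le\omega_1[\rho_1-r_{\min}]^+\le\frac{\pi^+}{r_{\min}}[\rho_1-r_{\min}]^+ .$$
The last step uses $\omega_1<\mu_1/r_{\min}$ when $\rho_1>r_{\min}$.

By (16), $\widehat q(\rho_1)\to\overline q$ as $\varepsilon\downarrow0$, which forces $[\rho_1-r_{\min}]^+\to0$. Hence $[\rho_2-r_{\min}]^+\to0$, and $q_t^*(e_2,v)=\overline q$. The set where $q_t^*=\overline q$ is thus an upper interval, and it is closed by continuity.

*The table.* The dispatch is nonconstant near a finite inner threshold. By (ii), such a threshold lies between $\Gamma_{\sf IM}$ and $\Gamma_{\sf EX}$. Monotonicity and continuity of $q_t^*$, with $\underline q<\overline q$, give $\Gamma_{{\sf NZ}_1}<\Gamma_{{\sf NZ}_2}$. The entries follow from (12). ∎

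### D. Proofs of Corollaries 1 and 2

For Corollary 1, start at $(e+\delta,v)$ and copy all production and storage decisions of the optimal policy for $(e,v)$. Only $z_n$ changes, to $z_n-\delta$. Therefore
$$\mu\delta\ge V_t(e+\delta,v)-V_t(e,v)\ge\mathbb E\big[P_n(z_n)-P_n(z_n-\delta)\big].$$
Divide by $\delta$, and let $\delta\downarrow0$ and $\delta\uparrow0$. Dominated convergence gives (13). The remaining claims follow from Theorem 1(ii).

For Corollary 2, each new unit adds a term of the same form as the TDP term to (2), (7) and $Y_\tau$. The proofs of Lemma 1 and (12) are unchanged. Lemma 2 holds term by term, provided that in the case of $\Phi^{\sf H}$ the constant $\eta$ is at most every ratio. The rest of the proof of Theorem 1 uses the units only through these statements. ∎

### E. Proof of Theorem 2

*The plant.* Fix $a>0$ and $r\in(1,3)$, to be chosen later. In this part $\varepsilon\in(0,1]$ indexes a family of plants, and the tariffs are not smoothed. Let $q,h\in[0,a]$ and
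$$\eta_t=1,\quad\mathcal W=a/2,\quad(\pi^+,\pi^-,\pi^w)=(3,0,\varepsilon),\quad f(q)=q+\varepsilon(r-1)\big(1-\exp(-q/\varepsilon)\big).$$
Making $h$ units of TDP water takes $x=h+\varepsilon h^2$ units of fuel. Fuel costs $5x+\varepsilon x^2$ in period 1 and $4x+\varepsilon x^2$ in period 2. The technology and tariff conditions of [1] hold, and
$$f'(0)=r,\qquad q\le f(q)\le q+2\varepsilon,\qquad c_1(h)\ge5h,\qquad c_1(0)=0,\qquad c_2(h)=4h+O(\varepsilon).$$

*Period 2.* Let $|v|<\mathcal W$ and $d=\mathcal W-v\in(0,a)$. We claim that, uniformly in $e$ and such $v$,
$$V_2(e,v)=L(e,v)+O(\varepsilon),\qquad L(e,v):=\min\{3e-d,\ 2e-2d,\ 0\}.$$
Up to $O(\varepsilon)$, the negative of the period-2 profit is $4h+3[q-h-e]^+$. A feasible decision has $q+h\ge d-2\varepsilon$. For each $(\mu,\omega)\in\{(3,1),(2,2),(0,0)\}$,
$$4h+3[q-h-e]^+\ge(4-\mu)h+\mu q-\mu e\ge\omega(q+h)-\mu e\ge\omega d-\mu e-4\varepsilon .$$
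This gives $V_2\le L+O(\varepsilon)$. For the reverse inequality, use the feasible decisions
$$(q,h)=\begin{cases}(0,d),&e<-d,\\ \big(\tfrac{d+e}2,\tfrac{d-e}2\big),&|e|\le d,\\(d,0),&e>d.\end{cases}$$
In the interiors of these three ranges, $\nabla L$ equals $(3,1)$, $(2,2)$ and $(0,0)$, respectively.

*Expected prices.* It follows that $\overline V_1$ converges uniformly on this strip to $\overline L(e,v):=\mathbb EL(e+\xi_1,v)$. Put $y=-\mathcal W-e$. Suppose $F$ is continuous at $y$ and $y+a$, with $F(y+a)>0$. By dominated convergence, $\overline L$ is differentiable at $(e,0)$, with gradient
$$(\mu,\omega)=\big(2F(y+a)+F(y),\ \ 2F(y+a)-F(y)\big).$$
Thus $\mu+\omega\le4$ and
$$\frac\mu\omega=\rho(y):=\frac{2+\theta(y)}{2-\theta(y)}\in[1,3],\qquad\theta(y):=\frac{F(y)}{F(y+a)}.\tag{19}$$
Each component of a supergradient of $\overline V_1$ at $(e,0)$ lies between its forward and backward difference quotients. All these supergradients therefore converge uniformly to $(\mu,\omega)$ as $\varepsilon\downarrow0$.

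*Period 1.* Let $\Psi(q,h)$ be the objective of (7) at $(e,0)$. For every supergradient $(\tilde\mu,\tilde\omega)$ of $\overline V_1$ at $(e,0)$, the inequality $f(q)\le rq$ gives
$$\Psi(q,h)-\Psi(0,0)\le(r\tilde\omega-\tilde\mu)\,q+(\tilde\mu+\tilde\omega-5)\,h.$$
For small $\varepsilon$ the coefficient of $h$ is negative. If $\rho(y)>r$, so is the coefficient of $q$, and $q_1^*=0$.

If $\rho(y)<r$, then $(0,0)$ is still the best decision with $q=0$. The right derivative of $\Psi(q,0)$ at zero is the minimum of $r\tilde\omega-\tilde\mu$ over the supergradients, which is positive for small $\varepsilon$. Hence $q_1^*>0$.

*Choice of $a$ and $r$.* Suppose $F(y)F(y+2a)\le F(y+a)^2$ held for all $y$ and all $a>0$. The log-concavity inequality would then hold for dyadic weights, and for all weights by right continuity. So there are $y$ and $a>0$ with
$$F(y)F(y+2a)>F(y+a)^2 .$$
By right continuity, we may increase $y$ slightly so that this persists and all three arguments are continuity points. Then $\theta(y+a)<\theta(y)$. Choose $r$ strictly between $\rho(y+a)$ and $\rho(y)$. For small $\varepsilon$, the states $e=-\mathcal W-y-a$ and $e'=-\mathcal W-y$ have the required property.

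*Finite support.* Let the support be $x_1<\dots<x_m$, and take $a$ less than half the smallest gap. Then $\rho(x_j+a/2)=3$ and $\rho(x_j-a/2)<3$ for every $j$. Choose $r<3$ larger than all of the latter values. The $2m$ corresponding states, listed in increasing order, alternate as claimed for small $\varepsilon$. ∎

Negative states are not essential to this construction. Translating the RODP curve and its limits to the right and upward, and raising the demand to match, shifts all the states by any desired positive amount.

### F. Proof of Proposition 1

The demand cannot bind from a reachable state. There, $V_t(e,v)=A_t(e)+\pi^wv$, where $A_{T+1}(e)=-P(-e)$, $\overline A_t(e)=\mathbb EA_{t+1}(e+\xi_t)$, and
$$A_t(e)=\max_{q,h}\ \pi^w\big(f(q)+h\big)-c_t(h)+\overline A_t(e-q+h/\eta_t).$$
With $\bar e=e-q+h/\eta_t$,
$$A_t(e)-\mu e=\max_{q,h}\ \Big[\pi^w\big(f(q)+h\big)-c_t(h)-\mu(q-h/\eta_t)\Big]+\Big[\overline A_t(\bar e)-\mu\bar e\Big].$$
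When we also maximize over $e$, the two brackets separate. The first has the unique maximizer (12) with $\omega=\pi^w$. Hence, with $\partial$ denoting the superdifferential,
$$\mu\in\partial A_t(e)\iff\mu\in\partial\overline A_t\big(e-\mathcal Q_t(\mu)\big),\tag{20}$$
and in that case this price response is optimal at $e$. Supergradients of $A_t$ are nonincreasing in $e$, which proves both monotonicity claims.

We show by backward induction that $\mu\in\partial A_t(\gamma_t(\mu))$ for all $\mu\in(\pi^-,\pi^+)$. This holds at $T+1$ because $\partial A_{T+1}(0)=[\pi^-,\pi^+]$.

Assume it holds at $t+1$. Then $\gamma_{t+1}$ is nonincreasing. It exceeds $e$ when $\mu<\partial^+A_{t+1}(e)$, and it is at most $e$ when $\mu>\partial^+A_{t+1}(e)$. Therefore
$$\partial^+A_{t+1}(e)=\pi^+-(\pi^+-\pi^-)\Pr\big(\gamma_{t+1}(\Lambda)\le e\big).$$
Let $Z=\gamma_{t+1}(\Lambda)-\xi_t$. Taking expectations, and then left limits, gives
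$$\partial^+\overline A_t(e)=\pi^+-(\pi^+-\pi^-)\Pr(Z\le e),\qquad\partial^-\overline A_t(e)=\pi^+-(\pi^+-\pi^-)\Pr(Z<e).$$
So $\mu\in\partial\overline A_t(e)$ exactly when $e$ is an $\alpha(\mu)$-quantile of $Z$. By (20), the states $e$ with $\mu\in\partial A_t(e)$ are exactly the values allowed in (14). This completes the induction.

For $\mu\in(\pi^-,\pi^+)$ we have $\gamma_t(\mu)\ge\Gamma_{\sf IM}$. If $e>\Gamma_{\sf IM}$, then $\partial^-A_t(e)<\pi^+$, so $\gamma_t(\mu)<e$ for $\mu$ near $\pi^+$. This proves the limit formula for $\Gamma_{\sf IM}$, and the one for $\Gamma_{\sf EX}$ is symmetric.

Finally, let $\mu=\pi^wr_{\max}$. At the largest $e$ with $\mu\in\partial A_t(e)$, we have $q_t^*=\underline q$. Beyond it, all supergradients are smaller than $\mu$, so $q_t^*>\underline q$. This point is therefore $\Gamma_{{\sf NZ}_1}$. The same argument at the smallest $e$ with $\pi^wr_{\min}\in\partial A_t(e)$ identifies $\Gamma_{{\sf NZ}_2}$. ∎
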